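\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sR}{\mathscr{R}}

\title{Cognitive Interference Channels with Confidential Messages,
Noncausal State at the Cognitive Pair, and a Stronger Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-alphabet cognitive interference channel with confidential
messages is considered in the presence of a memoryless state. The state
may depend on the input of the primary transmitter, whose encoder is
deterministic, and is known noncausally to the cognitive transmitter
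and the cognitive receiver. The cognitive receiver decodes both
messages. The primary receiver decodes the common message from its
output, and secrecy is measured against an observation that contains
this output and may contain more. A single-letter capacity-equivocation
region is obtained for every such channel and every limit on the
randomness of the cognitive encoder. No ordering between the
eavesdropper and the cognitive receiver is assumed. The theorem of
Liang, Somekh-Baruch, Poor, Shamai and Verd\'u is the case with no
state, no additional observation and unlimited randomness. The joint
trade-off among the equivocations at any number of nested observations
is also determined under a less noisy or a more capable condition, for
deterministic encoders, and for deterministic channels.
\end{abstract}

\section{Introduction}

When two wireless links share a band, each receiver hears a signal meant
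for the other. This limits the rates of the links and exposes their
messages. The exact trade-off between rate and secrecy, with secrecy
measured by equivocation \cite{Wyner,CK}, is known for few such
networks. One is the cognitive interference channel with confidential
messages of Liang, Somekh-Baruch, Poor, Shamai and Verd\'u \cite{Liang}.
There, message 1 is held by both transmitters and wanted by both
receivers. Message 2 goes from transmitter 2 to receiver 2 (the
cognitive pair) and is to be hidden from receiver 1. Theorem 1 of
\cite{Liang} gives the capacity-equivocation region.

Two assumptions restrict that theorem. The first is that the channel
has no state known to the cognitive transmitter. A cognitive pair that
knows the fading or the interference can precode for receiver 1, and can
also use this knowledge as a secret. These uses interact, because a
codeword matched to the state tells its decoder about the state. The
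second assumption is that the eavesdropper sees exactly the output from
which message 1 must be decodable. A designer may have to serve a
receiver with one antenna while guarding against one that has a second
antenna, or that learns the state afterwards.

We remove both assumptions. The cognitive pair knows a memoryless state
noncausally, and the law of the state may depend on the input of
transmitter 1, as in \cite{Weissman}. Receiver 1 decodes from $Y_1$, and
the eavesdropper has one of the increasingly informative observations
$Y_1,\ldots,Y_K$. As in \cite{Liang}, the alphabets are finite, encoder
1 is deterministic, and receiver 2 decodes both messages.

Our main result (Theorem \ref{th:main}) is the capacity-equivocation
region with secrecy measured at $Y_K$. It holds for every channel in
this model and every rate of randomness at encoder 2. We then determine
the equivocations at several of the $Y_k$ simultaneously, when receiver
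2 satisfies a less noisy or a more capable condition or encoder 2 is
deterministic (Theorem \ref{th:multi}), and when the channel is
deterministic (Theorem \ref{th:det}). For several simultaneous
equivocations on an arbitrary channel we prove only an inner bound.

The closest earlier results each treat a special case. Watanabe and
Oohama \cite{WO} added strong secrecy and a randomness constraint to
\cite{Liang}, with no state and $K=1$. Duan and Liang
\cite[Theorem 12]{DL} found the capacity region with an i.i.d.\ state at
the cognitive pair and no secrecy. Han and Sasaki \cite{HS} solved the
wiretap channel with noncausal state at both legitimate terminals, which
has no primary transmitter or common message. Bounds for related
cognitive models with state and secrecy appear in \cite{BS,BSMA}, and a
model in which receiver 2 need not decode message 1 is studied in
\cite{FE}. Secrecy against two eavesdroppers, without state, is studied
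in \cite{CE3,LLB}. To our knowledge, the region of Theorem \ref{th:main}
was not known even for $K=1$, an i.i.d.\ state and unlimited randomness.

The difficulty in the converse is that each $Y_k$ suggests two auxiliary
variables, one of Gel'fand--Pinsker type \cite{GP} and one of
Csisz\'ar--K\"orner type \cite{CK}, while a superposition code needs a
nested family. The idea of choosing between two candidates is due to
Lapidoth and Wang \cite{LW} and was used in \cite{DL}. Lemma
\ref{lem:select} shows that one threshold rule makes the choices nested
and gives an exact expression for every output entropy given message 1.
This expression controls rates and equivocations together. Our code
combines known tools: layers that are correlated with the state and
conceded to the eavesdropper \cite{GCP}, the state as a key \cite{CEs},
indirect decoding \cite{NE}, a codebook in place of the prefix channel
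\cite{WO}, and invertible privacy amplification \cite{BBCM,BTV}.

Section \ref{sec:model} defines the model and Section \ref{sec:main}
proves the general results. Section \ref{sec:det} evaluates the region
for deterministic channels. Section \ref{sec:impl} relates it to the
earlier capacity theorems.

\section{Channel Model}\label{sec:model}

Logarithms are to base 2, $[t]^+=\max\{t,0\}$, and $h_b$ is the binary
entropy function.

\begin{definition}
A cognitive interference channel with state and $K\ge1$ observation
levels has inputs $X_1,X_2$, a state $S$, and outputs
$Y_1,\ldots,Y_K,Z$, all with finite alphabets. It is specified by a
state law $p(s|x_1)$, a memoryless transition law $p(y_K,z|x_1,x_2,s)$,
and maps that give $Y_k$ as a function of $Y_{k+1}$ for $k<K$.
\end{definition}

An i.i.d.\ state is the case $p(s|x_1)=p(s)$. Any stochastically
degraded chain of observations can be put in this form, by coupling it
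as a Markov chain and replacing $Y_k$ with $(Y_1,\ldots,Y_k)$. State
information at the eavesdropper is included in the $Y_k$.

We fix a randomness rate $R_d\in[0,\infty]$ and a set
$\cK\subseteq\{1,\ldots,K\}$ of levels at which secrecy is measured.

\begin{definition}
A code of length $n$ has the following parts.
\begin{itemize}
\item Independent uniform messages $W_1,W_2$, and an independent
variable $T$ with at most $2^{nR_d}$ values. If $R_d=\infty$, then $T$
is unrestricted.
\item An encoder $X_1^n=f_1(W_1)$. Given $(W_1,W_2,T)$, the state
sequence has law $\prod_i p(s_i|X_{1,i})$.
\item An encoder $X_2^n=f_2(W_1,W_2,S^n,T)$.
\item A decoder $g_1(Y_1^n)$ for $W_1$, and a decoder $g_2(S^n,Z^n)$ for
$(W_1,W_2)$.
\end{itemize}
The probability that either decoder errs is denoted by $P_e^{(n)}$.
\end{definition}

\begin{definition}
A nonnegative tuple $(R_1,R_2,(R_{e,k})_{k\in\cK})$ is \emph{achievable}
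if some sequence of codes has $\frac1nH(W_j)\to R_j$ for $j=1,2$,
$P_e^{(n)}\to0$, and
\[
\liminf_{n\to\infty}\tfrac1nH(W_2|Y_k^n)\ge R_{e,k},\qquad k\in\cK .
\]
The \emph{capacity-equivocation region} $\sC_\cK$ is the closure of the
set of achievable tuples. The \emph{secrecy capacity region} is the set
of $(R_1,R_2)$ with $(R_1,R_2,R_2)\in\sC_{\{K\}}$.
\end{definition}

\section{Main Results}\label{sec:main}

Put $U_0=X_1$. Let $\cP$ be the set of joint laws, with finite auxiliary
variables $U_1,\ldots,U_K,V$, of the form
\[
p(x_1)\,p(s|x_1)\,p(v|x_1,s)\,p(x_2|v)\,p(y_K,z|x_1,x_2,s),
\]
in which $(U_K,S)$ is a function of $V$, and $U_{k-1}$ is a function of
$U_k$ for $1\le k\le K$. For such a law define
\begin{align*}
A&=I(U_1;Y_1)-I(U_1;S|X_1), & B&=I(X_1;S)+I(V;Z|S),\\
B_k&=I(V;Z|U_k,S), & L_k&=I(V;Y_k|U_k)-H(S|U_k),\\
N&=I(X_2;Y_K|V).
\end{align*}
The nesting gives $B\ge B_0\ge B_1\ge\cdots\ge B_K\ge0$. Let $\sR_\cK$
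be the set of nonnegative tuples for which some law in $\cP$ and some
number $r$ satisfy
\begin{align}
R_2\le r&\le\min\{B_0,\;B-R_1,\;R_2+R_d-N\},\label{eq:a}\\
R_1+[r-B_1]^+&\le A,\label{eq:b}\\
R_{e,k}&\le\min\bigl\{R_2,\;\min\{r,B_k\}-L_k\bigr\},\quad k\in\cK.
\label{eq:c}
\end{align}
Here $r$ is the rate of $W_2$ together with the part of $T$ that
receiver 2 decodes. We begin with the inner bound.

\begin{lemma}\label{lem:ach}
For every channel, $R_d$ and $\cK$, we have $\sR_\cK\subseteq\sC_\cK$.
More precisely, take a tuple in $\sR_\cK$ and $\gamma>0$. There are
codes with limiting rates within $(K+1)\gamma$ of $R_1$ and $R_2$ for
which $P_e^{(n)}$ and $I(W_{2,k};W_1,Y_k^n)$, $k\in\cK$, decay
exponentially. Here $W_{2,k}$ consists of the first
$a_k=\lfloor n[R_{e,k}-(K+3)\gamma]^+\rfloor$ bits of $W_2$.
\end{lemma}

\begin{IEEEproof}
Fix a law $p\in\cP$ and $r$ satisfying \eqref{eq:a}--\eqref{eq:c}. Let
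$\rho_k=\min\{r,B_k\}$ for $0\le k\le K$, and $\rho_{K+1}=0$. The layer
rates are $r_0=R_1$ and $r_k=\rho_{k-1}-\rho_k\ge0$ for $1\le k\le K+1$.
Thus
\[
\rho_0=r,\qquad r_1=[r-B_1]^+,\qquad \sum_{j>k}r_j=\rho_k .
\]
For $1\le k\le K$ let $c_k=I(U_k;S|U_{k-1})$, so that
$c_{j+1}+\cdots+c_k=I(U_k;S|U_j)$.

Set $\eta=\gamma/(2K)$ and $\delta=\gamma/8$. We use typicality with
respect to $p$ as in \cite[Ch.~2]{EK}. The tolerance is taken so small
that the following standard bounds hold for any two groups $F,G$ of the
variables. A typical pair satisfies
$p^n(g^n|f^n)\le2^{-n(H(G|F)-\delta)}$, and at most
$2^{n(H(G|F)+\delta)}$ sequences $g^n$ are typical with a given $f^n$.

\emph{1) Codebook.} For $0\le k\le K+1$, the index $m_k$ has
$b_k=\lfloor n[r_k-\gamma]^+\rfloor$ bits. Let $b=b_1+\cdots+b_{K+1}$.
For $1\le k\le K$, the index $\ell_k$ takes
$\lceil2^{n(c_k+\eta)}\rceil$ values. The index $d$ has
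$\lfloor nN\rfloor$ bits. A node of depth $k$ is a tuple
$\nu_k=(m_0,m_1,\ell_1,\ldots,m_k,\ell_k)$. Draw the following words,
independently given their parents:
\begin{itemize}
\item $u_0^n(m_0)=x_1^n(m_0)$ from $p^n(x_1^n)$;
\item $u_k^n(\nu_k)$ from $p^n(\cdot|u_{k-1}^n(\nu_{k-1}))$, for
$1\le k\le K$;
\item $v^n(\nu_K,s^n,m_{K+1})$ from $p^n(\cdot|u_K^n(\nu_K),s^n)$, for
every $s^n$;
\item $x_2^n(\nu_K,s^n,m_{K+1},d)$ from
$p^n(\cdot|v^n(\nu_K,s^n,m_{K+1}))$.
\end{itemize}
Conditional laws given null events are fixed arbitrarily.

The indices $\ell_k$ are selected by rejection sampling. For each
$(\nu_{k-1},m_k,s^n)$ and each candidate $\ell_k$, let
\[
\lambda_k=\frac{p^n(u_k^n|u_{k-1}^n,s^n)}{p^n(u_k^n|u_{k-1}^n)},
\qquad \Gamma_k=2^{n(c_k+\eta/2)} .
\]
Mark the candidate, independently, with probability
$(\lambda_k/\Gamma_k)1\{\lambda_k\le\Gamma_k\}$. Select the first marked
candidate, or the first candidate if none is marked. The marks are part
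of the codebook, so the selection uses no encoder randomness.

Let $M_0=W_1$. For now, let $M=(M_1,\ldots,M_{K+1})$ and $D$ be uniform
and independent of each other and of $(W_1,S^n)$. Step 4 forms them from
$W_2$ and $T$. Transmitter 1 sends $x_1^n(M_0)$. Transmitter 2 uses
$(M_0,M,S^n)$ to select the nodes $\nu_0^*,\ldots,\nu_K^*$ in turn, and
sends $x_2^n(\nu_K^*,S^n,M_{K+1},D)$.

Average over codebooks, and condition on $S^n$ and the words selected
before layer $k$. A candidate equals $u_k^n$ and is marked with
probability
$p^n(u_k^n|u_{k-1}^n,s^n)1\{\lambda_k\le\Gamma_k\}/\Gamma_k$. It is
therefore marked with probability at most $1/\Gamma_k$. Summing over the
position of the first mark, the selected word equals $u_k^n$ with
probability at least
\[
p^n(u_k^n|u_{k-1}^n,s^n)\,1\{\lambda_k\le\Gamma_k\}
\bigl(1-\exp(-2^{n\eta/2})\bigr).
\]
Under $p^n$, $\log\lambda_k$ is a sum of $n$ bounded i.i.d.\ terms with
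mean $c_k$, so $\lambda_k>\Gamma_k$ has exponentially small probability.
Hence the joint law of the state, the selected words and the outputs is
exponentially close to $p^n$ in total variation. In particular, this
tuple is typical except with exponentially small probability.

\emph{2) Decoding.} Receiver 1 looks for the unique $m_0$ such that some
$u_1^n(m_0,m_1,\ell_1)$ is typical with $Y_1^n$. A wrong $m_0$ exists
only if $b_0>0$, and then $b_0\le n(R_1-\gamma)$. By the union bound and
\eqref{eq:b}, a wrong value passes the test with probability at most
\[
2\cdot2^{n(R_1-\gamma+r_1+c_1+\eta-I(U_1;Y_1)+2\delta)}
\le2\cdot2^{-n\gamma/4}.
\]

Receiver 2 knows $S^n$ and can repeat the selection for each $(m_0,m)$.
It looks for the unique $(m_0,m)$ whose words $u_0^n,\ldots,u_K^n,v^n$
are typical with $(S^n,Z^n)$. Consider the wrong tuples that first
differ from the true one in $m_k$. They exist only if $b_k>0$, and then
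$b_k\le n(r_k-\gamma)$.

For $k\ge1$ these tuples share the node $\nu_{k-1}^*$. Allowing all
values of $\ell_k,\ldots,\ell_K$, they give at most
\[
2^K\,2^{n(\rho_{k-1}-\gamma+I(U_K;S|U_{k-1})+K\eta)}
\]
pairs $(u_K^n,v^n)$. Given $(U_{k-1}^n,S^n,Z^n)$, each pair has law
$p^n(u_K^n|U_{k-1}^n)p^n(v^n|u_K^n,S^n)$. It passes the test with
probability at most
\[
2^{n(H(V|U_{k-1},S,Z)-H(U_K|U_{k-1})-H(V|U_K,S)+3\delta)}
=2^{-n(B_{k-1}+I(U_K;S|U_{k-1})-3\delta)} .
\]
Since $\rho_{k-1}\le B_{k-1}$, the union bound is at most
$2^K2^{-n\gamma/8}$. For $k=0$ there are at most
$2^K2^{n(R_1+r-\gamma+I(U_K;S|X_1)+K\eta)}$ pairs, and each passes with
probability at most $2^{-n(I(V;Z|S)+I(U_K;S)-3\delta)}$. The same bound
follows from $R_1+r\le B$.

\emph{3) Uncertainty of the eavesdropper.} Let $Q=(S^n,M)$, and give the
eavesdropper at level $k$ the enlarged view
$\Theta_k=(\nu_k^*,Y_k^n)$, which includes $W_1$. Put
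$N_k=I(X_2;Y_k|V)\le N$. Let $\cE$ be the event that the tuple in Step 1
is typical and that, for each $k$, at most $2^{n(N-N_k+\gamma)}$ values
of $d$ make $x_2^n(\nu_K^*,S^n,M_{K+1},d)$ typical with $(V^n,Y_k^n)$.
The expected number of such values is at most
$1+2^{n(N-N_k+2\delta)}$. By Markov's inequality, $\Pr(\cE^c)$ is
exponentially small on average over codebooks.

Fix any codebook and write
$P_k(q,\theta)=\Pr\{Q=q,\Theta_k=\theta,\cE\}$. The pair $(q,\theta)$
determines $x_1^n$, $s^n$, $v^n$ and $y_k^n$. Summing over the values of
$d$ allowed by $\cE$ gives
\begin{align*}
P_k(q,\theta)
&\le2^{-b_0-b}\;2^{-n(H(S|X_1)-\delta)}\;
2^{n(N-N_k+\gamma)-\lfloor nN\rfloor}\;2^{-n(H(Y_k|V,X_2)-\delta)}\\
&\le2^{1-b_0-b}\;2^{-n(H(S|X_1)+H(Y_k|V)-\gamma-2\delta)} .
\end{align*}
On $\cE$, $Y_k^n$ is typical with $u_k^n(\nu_k^*)$. So the number of
values of $\theta$ that occur on $\cE$ is at most
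\[
2^{K+b_0+\cdots+b_k}\;2^{n(I(U_k;S|X_1)+K\eta+H(Y_k|U_k)+\delta)} .
\]
Multiply these bounds and use $\sum_{j>k}b_j\ge n(\rho_k-K\gamma)-K$. For
large $n$ and every codebook,
\begin{equation}\label{eq:guess}
\sum_\theta\max_qP_k(q,\theta)\le2^{-n(\rho_k-L_k-(K+2)\gamma)} .
\end{equation}

\emph{4) Embedding the message.} Let $W_2$ have
$b'=\min\{b,\lceil nR_2\rceil\}$ bits. Its limiting rate is within
$(K+1)\gamma$ of $R_2$, and $a_k\le b'$ for large $n$. Let $T=(T',D)$,
where $T'$ has $b-b'$ uniform bits. By \eqref{eq:a}, $T$ has at most
$n(r-R_2+N)\le nR_d$ bits.

For each $s^n$ draw an independent uniform permutation $\pi_{s^n}$ of
$\{0,1\}^b$, and include it in the code. The encoder sets
\[
M=\pi_{S^n}^{-1}(W_2,T').
\]
For every choice of the permutations, $M$ is uniform and independent of
$(W_1,S^n,D)$. Hence Steps 1--3 apply, and $P_k$ does not depend on the
permutations. Receiver 2 recovers $W_2$ from $(S^n,M)$.

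Now $W_{2,k}=\phi_k(Q)$, where $\phi_k(s^n,m)$ denotes the first $a_k$
bits of $\pi_{s^n}(m)$. Two distinct arguments of $\phi_k$ collide with
probability at most $2^{-a_k}$. Expanding the square therefore gives,
for each $\theta$,
\[
\mathbb E_\pi\sum_w\Bigl(\sum_{q:\phi_k(q)=w}P_k(q,\theta)
-2^{-a_k}\sum_qP_k(q,\theta)\Bigr)^2
\le\sum_qP_k(q,\theta)^2
\le\max_qP_k(q,\theta)\sum_qP_k(q,\theta).
\]
Let $\tau_k$ be the total variation distance between the law of
$(W_{2,k},\Theta_k)$ and the product of its marginals. If $a_k=0$ then
$\tau_k=0$. Otherwise, apply the Cauchy--Schwarz inequality over $w$ and
then over $\theta$, and use \eqref{eq:guess} and \eqref{eq:c}:
\[
\mathbb E_\pi\tau_k\le\Pr(\cE^c)
+\Bigl(2^{a_k}\sum_\theta\max_qP_k(q,\theta)\Bigr)^{1/2}
\le\Pr(\cE^c)+2^{-n\gamma/2}.
\]
Thus some codebook and permutations make
$P_e^{(n)}+\sum_{k\in\cK}\tau_k$ exponentially small.

Finally, $W_{2,k}$ can be coupled with a uniform variable independent of
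$\Theta_k$ so that the two differ with probability $\tau_k$. Fano's
inequality then gives $I(W_{2,k};\Theta_k)\le a_k\tau_k+h_b(\tau_k)$,
which is exponentially small. Hence $H(W_2|Y_k^n)\ge a_k-o(1)$. Letting
$\gamma\to0$ proves the inclusion.
\end{IEEEproof}

The next lemma supplies the auxiliary variables for the converse. Given
a code, let $J$ be uniform on $\{1,\ldots,n\}$ and independent of all
else. Write $X_1,X_2,S,Y_k,Z$ for the symbols at time $J$. Put
$W=(W_1,W_2)$ and
\begin{equation}\label{eq:V}
V=(J,W,S^n,Y_K^{J-1},Z_{J+1}^n),\qquad
\sigma=\tfrac1nH(Z^n|W_1,S^n).
\end{equation}

\begin{lemma}\label{lem:select}
For every code there are $U_1,\ldots,U_K$ that, together with $V$, give
a law in $\cP$ and satisfy, for all $1\le k\le K$,
\begin{equation}\label{eq:key}
\tfrac1nH(Y_k^n|W_1)=H(Y_k|U_k)+I(U_k;S|X_1)+[\sigma-H(Z|U_k,S)]^+ .
\end{equation}
\end{lemma}

\begin{IEEEproof}
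For any finite random variables $F^n,G^n,C$ jointly independent of $J$,
the Csisz\'ar--K\"orner identity states that
\begin{equation}\label{eq:tel}
\tfrac1nH(F^n|C)-\tfrac1nH(G^n|C)=H(F_J|\Omega)-H(G_J|\Omega),
\qquad\Omega=(J,C,F^{J-1},G_{J+1}^n).
\end{equation}
It follows by summing $H(F^i,G_{i+1}^n|C)-H(F^{i-1},G_i^n|C)$ over $i$.
Define the two candidates
\[
U_k'=(J,W_1,Y_k^{J-1},S_{J+1}^n),\qquad U_k''=(U_k',Z_{J+1}^n).
\]
Both determine $X_1$. Apply \eqref{eq:tel} with $C=W_1$ and $F=Y_k$,
first for $G=S$ and then for $G=(S,Z)$. Since $H(S^n|W_1)=nH(S|X_1)$,
\begin{align}
\tfrac1nH(Y_k^n|W_1)&=H(Y_k|U_k')+I(U_k';S|X_1),\label{eq:c1}\\
\tfrac1nH(Y_k^n|W_1)&=H(Y_k|U_k'')+I(U_k'';S|X_1)
+\sigma-H(Z|U_k'',S).\label{eq:c2}
\end{align}
If $\sigma\ge H(Z|U_k'',S)$, take $U_k=U_k''$. Then \eqref{eq:c2} is
\eqref{eq:key}. Otherwise take $U_k=U_k'$. In that case
$\sigma<H(Z|U_k'',S)\le H(Z|U_k',S)$, so the positive part vanishes and
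\eqref{eq:c1} is \eqref{eq:key}.

It remains to check the nesting. The variable $U_k'$ is a function of
either candidate at level $k+1$, and $U_k''$ is a function of
$U_{k+1}''$. If $U_k''$ is chosen, then
$\sigma\ge H(Z|U_k'',S)\ge H(Z|U_{k+1}'',S)$, so $U_{k+1}''$ is chosen
too. Hence $U_k$ is always a function of $U_{k+1}$. Also, $V$ determines
$(U_K,S)$. The factorization defining $\cP$ holds because the state and
the channel are memoryless.
\end{IEEEproof}

We can now state the main theorem.

\begin{theorem}\label{th:main}
For every channel of Section \ref{sec:model} and every
$R_d\in[0,\infty]$, the capacity-equivocation region with secrecy
measured at $Y_K$ is
\begin{equation}\label{eq:main}
\sC_{\{K\}}=\bigcup_{\cP}\left\{
\begin{array}{l}
(R_1,R_2,R_{e,K})\ge0:\\
R_1\le I(U_1;Y_1)-I(U_1;S|X_1)\\
R_2\le I(V;Z|X_1,S)\\
R_1+R_2\le I(U_1;Y_1)-I(U_1;S|X_1)+I(V;Z|U_1,S)\\
R_1+R_2\le I(X_1;S)+I(V;Z|S)\\
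R_{e,K}\le R_2\\
R_{e,K}\le I(V;Z|U_K,S)-I(V;Y_K|U_K)+H(S|U_K)\\
R_1+R_{e,K}\le I(X_1;S)+I(V;Z|S)-I(V;Y_K|U_K)+H(S|U_K)\\
R_{e,K}\le R_2+R_d-I(X_2,S;Y_K|U_K)+H(S|U_K)\\
I(X_2;Y_K|V)\le R_d
\end{array}\right\}.
\end{equation}
With $\kappa=|\mathcal X_2||\mathcal S|+3K+1$, it suffices to take
$|\mathcal U_k|\le|\mathcal X_1|\kappa^k$ and
$|\mathcal V|\le|\mathcal X_1|\kappa^{K+1}$.
\end{theorem}

Only $Y_1$ and $Y_K$ enter this statement, so one may take $K\le2$ when
evaluating it.

\begin{IEEEproof}
\emph{1) Achievability.} Apart from $R_1\le A$ and
$R_{e,K}\le\min\{R_2,B_K-L_K\}$, conditions \eqref{eq:a}--\eqref{eq:c}
say that
\[
\max\{R_2,\;R_{e,K}+L_K\}\le r\le
\min\{B_0,\;A-R_1+B_1,\;B-R_1,\;R_2+R_d-N\}.
\]
Compare each lower bound with each upper bound. The comparisons of
$R_{e,K}+L_K$ with the first two upper bounds are redundant, because
both of those are at least $B_K$. Since
$N+I(V;Y_K|U_K)=I(X_2,S;Y_K|U_K)$, the remaining comparisons give
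\eqref{eq:main}. So the right side of \eqref{eq:main} equals
$\sR_{\{K\}}$, and Lemma \ref{lem:ach} applies.

\emph{2) Cardinalities.} The quantities $A,B,B_k,L_k,N$ are determined
by the law of $(X_1,X_2,S)$ and the $3K+1$ numbers
\[
H(S|U_k)-H(Y_k|U_k),\quad H(Z|U_k,S),\quad H(Y_k|V)\quad(1\le k\le K),
\qquad H(Z|V).
\]
View the values of $U_0,\ldots,U_K,V$ as the successive levels of a
forest. At any node, the conditional law of $(X_2,S)$ is an average over
the children. So are the conditional contributions to those of the
$3K+1$ numbers that belong to deeper levels. By Carath\'eodory's theorem
we can reweight the children, leaving their subtrees unchanged, so that
these averages are preserved and at most $\kappa$ children remain. The
contributions of the node and its ancestors do not change either. Doing
this at every node gives the stated bounds. The laws in $\cP$ with these
alphabets form a compact set, so $\sR_\cK$ is closed for every $\cK$.

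\emph{3) Converse.} Take a sequence of codes achieving a given tuple.
For the moment let $R_1,R_2$ be the rates of the $n$th code. By Fano's
inequality, $H(W_1|Y_1^n)$ and $H(W|S^n,Z^n)$ are at most
$n\epsilon_n$, with $\epsilon_n\to0$. Use the variables of Lemma
\ref{lem:select}, and put
\[
r=\sigma-H(Z|V),\qquad\zeta=\tfrac1nH(Z^n|W,S^n)-H(Z|V).
\]
The positive part in \eqref{eq:key} is then $[r-B_k]^+$. We first show
that, for $\cK=\{K\}$,
\begin{align}
0\le\zeta&\le R_d-N,\label{eq:P1}\\
\tfrac1nH(Y_k^n|W,S^n)&\le H(Y_k|V)+\zeta,\qquad k\in\cK.\label{eq:P2}
\end{align}
Identity \eqref{eq:tel} with $F=Y_K$, $G=Z$ and $C=(W,S^n)$ gives
\eqref{eq:P2} with equality. We have $\zeta\ge0$ because
$\frac1nH(Z^n|W,S^n)=H(Z|J,W,S^n,Z_{J+1}^n)\ge H(Z|V)$. If $R_d$ is
finite, then, since $(W,S^n,T)$ determines the inputs,
\[
H(Y_K|V)+\zeta=\tfrac1nH(Y_K^n|W,S^n)\le R_d+H(Y_K|X_1,X_2,S).
\]
This is the upper bound in \eqref{eq:P1}. The rest of the proof uses
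only \eqref{eq:key}, \eqref{eq:P1} and \eqref{eq:P2}, and not the
particular form of $V$.

By definition, $r-\zeta=\frac1nI(W_2;Z^n|W_1,S^n)$. As $W_2$ is
independent of $(W_1,S^n)$,
\begin{equation}\label{eq:rz}
R_2-\epsilon_n\le r-\zeta\le R_2 .
\end{equation}
With \eqref{eq:P1}, this gives $R_2-\epsilon_n\le r\le R_2+R_d-N$. Next,
$\sigma\le H(Z|X_1,S)$ gives $r\le B_0$. Decoding of $W_1$ at receiver 2
gives
\[
R_1-\epsilon_n\le\tfrac1nI(W_1;S^n,Z^n)
\le H(S,Z)-H(S|X_1)-\sigma=B-r .
\]
Decoding at receiver 1, with \eqref{eq:key} for $k=1$, gives
\[
R_1-\epsilon_n\le H(Y_1)-\tfrac1nH(Y_1^n|W_1)=A-[r-B_1]^+ .
\]
For $k\in\cK$ we have $H(W_1|Y_k^n)\le n\epsilon_n$, because $Y_k^n$
determines $Y_1^n$. Therefore
\begin{align*}
\tfrac1nH(W_2|Y_k^n)-\epsilon_n
&\le\tfrac1nH(W_2,S^n|W_1,Y_k^n)\\
&=R_2+H(S|X_1)+\tfrac1nH(Y_k^n|W,S^n)-\tfrac1nH(Y_k^n|W_1)\\
&\le R_2+\zeta-L_k-[r-B_k]^+\\
&\le\min\{r,B_k\}-L_k+\epsilon_n .
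\end{align*}
The third line uses \eqref{eq:key} and \eqref{eq:P2}, and the fourth
uses \eqref{eq:rz}. Clearly also $\frac1nH(W_2|Y_k^n)\le R_2$.

Thus the rates and equivocations of the code satisfy
\eqref{eq:a}--\eqref{eq:c} up to $2\epsilon_n$. Reduce the alphabets as
in Step 2, and pass to a subsequence along which the law and $r$
converge. The given tuple lies in $\sR_\cK$. Since $\sR_\cK$ is closed,
$\sC_\cK\subseteq\sR_\cK$.
\end{IEEEproof}

Setting $R_{e,K}=R_2$ in \eqref{eq:main} gives the region for perfect
secrecy.

\begin{corollary}\label{cor:sec}
For every channel of Section \ref{sec:model}, the secrecy capacity
region is the union, over laws in $\cP$ with $N+[L_K]^+\le R_d$, of the
nonnegative pairs satisfying
\[
R_1\le A,\qquad R_2\le\min\{B_0,\;B_K-L_K\},\qquad
R_1+R_2\le\min\{A+B_1,\;B-[L_K]^+\}.
\]
\end{corollary}

We turn to secrecy at several levels at once. Say that $Z$ is
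\emph{less noisy} than $Y_k$ if $I(F;Y_k)\le I(F;Z)$ for every fixed
$(x_1,s)$ and every input law $p(f,x_2)$. Say that $Z$ is \emph{more
capable} than $Y_k$ if this holds whenever $F=X_2$. Both conditions
compare the channels from $X_2$ with $(x_1,s)$ fixed.

\begin{theorem}\label{th:multi}
Let $K\ge1$ and $\cK\subseteq\{1,\ldots,K\}$. Then $\sC_\cK=\sR_\cK$ in
each of the following cases:
\begin{enumerate}
\item[(a)] $Z$ is less noisy than $Y_k$ for every $k\in\cK$ with $k<K$,
while $Y_K$ and $R_d$ are arbitrary;
\item[(b)] $Z$ is more capable than $Y_K$, and $R_d$ is arbitrary;
\item[(c)] $R_d=0$, and the channel is arbitrary.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lem:ach} and the preceding converse, it suffices to verify
\eqref{eq:P1} and \eqref{eq:P2}. Let
$V_k=(J,W,S^n,Y_k^{J-1},Z_{J+1}^n)$. It is a function of $V$ and
determines $(X_1,S)$. By \eqref{eq:tel},
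\[
\tfrac1nH(Y_k^n|W,S^n)-\tfrac1nH(Z^n|W,S^n)=H(Y_k|V_k)-H(Z|V_k).
\]
Hence \eqref{eq:P2} is equivalent to
\begin{equation}\label{eq:cmp}
I(V;Y_k|V_k)\le I(V;Z|V_k),\qquad k\in\cK.
\end{equation}
In cases (a) and (c), keep $V$ as in \eqref{eq:V}, so that \eqref{eq:P1}
holds as before. In case (a), \eqref{eq:cmp} is trivial for $k=K$. For
$k<K$ it follows by applying the less noisy condition to each value of
$V_k$. In case (c), $V_k$ determines $X_2$, and both sides of
\eqref{eq:cmp} vanish.

In case (b), replace $V$ by $(V,X_2)$. The law remains in $\cP$, and
\eqref{eq:key} is unaffected. Now $N=0$ and
$\zeta=\frac1nI(X_2^n;Z^n|W,S^n)\in[0,R_d]$, which is \eqref{eq:P1}.
Condition \eqref{eq:cmp} becomes $I(X_2;Y_k|V_k)\le I(X_2;Z|V_k)$. This
holds by the more capable condition, since $Y_k$ is a function of $Y_K$.
\end{IEEEproof}

\begin{remark}
By Lemma \ref{lem:ach}, the regions in Theorems \ref{th:main} and
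\ref{th:multi} are approached with strong secrecy for fixed, nested
prefixes of $W_2$. The encoder does not need to know which level the
eavesdropper has.
\end{remark}

\section{Deterministic Cognitive Interference Channel with Confidential
Messages}\label{sec:det}

For deterministic channels the auxiliary variables can be removed, and
encoder randomness is of no use.

\begin{theorem}\label{th:det}
Suppose that $Y_K$ and $Z$ are functions of $(X_1,X_2,S)$. For every
$\cK$ and $R_d$,
\begin{equation}\label{eq:det}
\sC_\cK=\bigcup_{p(x_1)p(x_2|x_1,s)}\left\{
\begin{array}{l}
(R_1,R_2,(R_{e,k})_{k\in\cK})\ge0:\\
R_1\le H(Y_1)-I(Y_1;S|X_1)\\
R_2\le H(Z|X_1,S)\\
R_1+R_2\le H(Y_1)-I(Y_1;S|X_1)+H(Z|X_1,S,Y_1)\\
R_1+R_2\le I(X_1;S)+H(Z|S)\\
R_{e,k}\le\min\{R_2,\;H(S,Z|X_1,Y_k)\},\quad k\in\cK
\end{array}\right\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
In Lemma \ref{lem:ach} take $U_k=(X_1,Y_k)$, $V=(X_1,X_2,S)$ and
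$r=R_2$. Then $N=0$, $B_k=H(Z|X_1,S,Y_k)$ and $L_k=-H(S|X_1,Y_k)\le0$
for $k\ge1$. Conditions \eqref{eq:a}--\eqref{eq:c} become
\eqref{eq:det}.

For the converse, the proof of Theorem \ref{th:main} shows that each
code satisfies $R_1\le A$, $R_2\le B_0$ and
$R_1+R_2\le\min\{A+B_1,B\}$, up to $2\epsilon_n$. For $G=S$ and for
$G=(S,Z)$,
\[
H(G|U_1)-H(Y_1|U_1)\le H(G|U_1,Y_1)\le H(G|X_1,Y_1).
\]
Together with $H(Z|V)\ge0$, this gives the four rate bounds. For the
same law of $(X_1,X_2,S)$ and every $k$,
\begin{align*}
H(W_2|Y_k^n)&\le H(W_1|Y_k^n)+H(S^n,Z^n|W_1,Y_k^n)+H(W_2|S^n,Z^n)\\
&\le nH(S,Z|X_1,Y_k)+2n\epsilon_n .
\end{align*}
Passing to a convergent subsequence of these laws completes the proof.
\end{IEEEproof}

As an example, let $X_1$ be constant, $X_2$ binary and $Z=X_2$. The
state equals $0$ or $1$ with probability $\alpha/2$ each, and equals $*$
otherwise. Let $Y_1=X_2$ if $S=*$, and $Y_1=S$ otherwise. Let
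$Y_2=(Y_1,S)$, which models later disclosure of the state. For any input
law,
\[
H(Y_1|S)\le1-\alpha,\quad H(Z|S)\le1,\quad H(Z|S,Y_1)\le\alpha,\quad
H(S|Y_1)\le h_b(\alpha).
\]
A uniform input independent of $S$ attains all four bounds. Hence
$\sC_{\{1,2\}}$ is given by
\[
R_1\le1-\alpha,\quad R_1+R_2\le1,\quad
R_{e,1}\le\min\{R_2,\;\alpha+h_b(\alpha)\},\quad
R_{e,2}\le\min\{R_2,\;\alpha\}.
\]
For $\alpha=1/4$ we have $\alpha+h_b(\alpha)>1$. The whole capacity
region, including $(3/4,1/4)$ and $(0,1)$, is then achievable with
perfect secrecy at $Y_1$. An encoder that ignores the state sees a
binary symmetric channel to $Y_1$ with crossover probability $1/8$. It
is limited to $R_1\le1-h_b(1/8)<0.457$ and $R_{e,1}\le h_b(1/8)<0.544$.

\section{Implication to Channels without State or without
Secrecy}\label{sec:impl}

Several earlier results are obtained by removing parts of the model.

\begin{remark}
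Let $S$ be constant, $K=1$ and $R_d=\infty$. Write $Y$ for $Y_1$,
$(U,X_1)$ for $U_1$, and $(U,V,X_1)$ for $V$. The last two conditions in
\eqref{eq:main} disappear, and the others are those of
\cite[Theorem 1]{Liang}. For finite $R_d$ the last two conditions read
\[
(R_2-R_{e,1})+R_d\ge I(X_2;Y|U,X_1),\qquad R_d\ge I(X_2;Y|U,V,X_1).
\]
These are the randomness constraints of \cite[Theorem 2]{WO}, with
$R_2-R_{e,1}$ as the rate of the private message.
\end{remark}

\begin{remark}
Let $K=1$, $\cK=\emptyset$ and $p(s|x_1)=p(s)$. Theorem
\ref{th:multi}(a) applies, and it is optimal to include $X_2$ in $V$.
The region becomes
\[
R_1\le A,\quad R_2\le I(X_2;Z|X_1,S),\quad
R_1+R_2\le\min\{A+I(X_2;Z|U_1,S),\;I(X_1,X_2;Z|S)\}.
\]
This is the capacity region first determined in \cite[Theorem 12]{DL}.
\end{remark}

\begin{remark}
Let $K=2$ and $R_d=\infty$, and let $X_1$ and $Y_1$ be constant. A
constant $U_1$ is optimal, and Corollary \ref{cor:sec} gives the secrecy
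capacity
\[
\max_{\cP}\min\{I(V;Z|S),\;I(V;S,Z|U_2)-I(V;Y_2|U_2)\}
\]
of the wiretap channel with noncausal state at both legitimate
terminals, the case solved in \cite{HS}.
\end{remark}

Even without state, a stronger eavesdropper cannot be handled by
substituting its output into the secrecy terms of
\cite[Theorem 1]{Liang}. That substitution amounts to requiring
$U_1=U_K$ in \eqref{eq:main}, and the next remark shows that it loses
equivocation.

\begin{remark}
Let $K=2$, let $X_1$ and $S$ be constant, and let $X_2=(F_1,F_2,F_3)$ be
three bits. Put $Y_1=F_1$ and $Y_2=(F_1,F_2)$. Let $Z$ be $X_2$ with
$F_2$ erased with probability $1/2$. With $V=X_2$ uniform and $U_k=Y_k$,
Theorem \ref{th:main} gives $(R_1,R_2,R_{e,2})=(1,3/2,1)$.

Now require $U_1=U_2=U$ at the same rates. The bound $I(V;Z)\ge5/2$
forces $X_2$ to be uniform and determined by $V$. The bound
$I(U;Y_1)\ge1$ forces $F_1$ to be determined by $U$. The other sum-rate
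bound then reads
\[
\tfrac32\le I(V;Z|U)=\tfrac12H(F_2,F_3|U)+\tfrac12H(F_3|U),
\]
so $H(F_2,F_3|U)=2$. Hence $I(V;Y_2|U)=1$ and $R_{e,2}\le1/2$.
\end{remark}

\section{Conclusions}

We have determined the capacity-equivocation region of the
finite-alphabet cognitive interference channel when the cognitive pair
knows a memoryless state noncausally and the eavesdropper's observation
contains the output of receiver 1. The result holds for every limit on
the randomness of encoder 2. The code uses state-dependent superposition
layers and a state-dependent permutation of the message. The converse
rests on a nested choice of auxiliary variables that expresses each
conditional output entropy exactly.

The same choice gives the region for several observation levels under
(a) a less noisy condition, (b) a more capable condition, or (c)
deterministic encoding. For deterministic channels the region has no
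auxiliary variables. Our proofs do not cover causal state information, a
state unknown to receiver 2, a stochastic encoder at transmitter 1, or
several equivocation constraints on an arbitrary channel.

\end{document}
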